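# Exact Limits of Gaussian-Mixture Behavior Policies for Random Polynomial Critics in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling actions from an optimized behavior policy lowers the variance of a policy gradient estimator, but in practice the optimum is replaced by a member of a parametric family. We ask how much of the gain survives when the family contains all mixtures of $M$ Gaussians. We answer this as $n\to\infty$ for a fixed standard Gaussian actor on $\mathbb R^n$ and a critic that is a fixed function of a random homogeneous polynomial of degree $p$.

For $p\ge3$ there are two thresholds. Let $\alpha=1-1/p$ for diagonal covariances and $\alpha=1-1/(p-1)$ for full covariances. If $\log M\ll n^\alpha$, no mixture improves asymptotically on on-policy sampling, although the oracle gain can be an arbitrarily large constant. If $n^\alpha\ll\log M\ll n$, the best variance sits on a plateau given by a one-dimensional variational problem. If $\log M\gg n$, it reaches the oracle value. When the critic is the polynomial itself, the three variance ratios are $1$, about $0.721$, and $2/\pi$. We deduce that $e^{\Theta(n)}$ components are necessary and sufficient to approach the oracle second moment for all critics of any fixed degree $p\ge2$.

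## 1 Introduction

The variance of a policy gradient estimator depends on the distribution from which actions are drawn. Huang, Bai and Zhou [2026] exploit this in *Action-Level Behavior Policy Optimization* (AL-BPO). They identify the optimal proposal $\mu^\star\propto\pi_\theta\|\nabla_\theta\log\pi_\theta\|\,|Q|$ at each state and carry its variance into a nonconvex SGD bound.

Their practical algorithm competes only with the best member of a parametric family. They call the difference from $\mu^\star$ the *expressiveness gap*, and their Theorem 5 does not bound it. It is the dominant loss in their own measurements. With a one-dimensional action and a quartic reward, the oracle has normalized second moment $0.089$, while the best Gaussian in their family has $0.266$ (their Table 4).

The natural remedy is to learn the mean, then the covariance, and then more components. We determine how far this remedy goes for a random model of high-dimensional critics. The familiar failures of importance sampling come from a growing divergence between target and proposal. Here the $\chi^2$-divergence of $\mu^\star$ from the actor stays bounded, and the critic has only $n^p$ coefficients. The obstruction comes from the shape of the components.

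**Contributions** All results concern a fixed standard Gaussian actor and a critic whose degree is held fixed as $n\to\infty$.

**(1) A lower bound for all small mixtures.** For critics built from a random polynomial of degree $p\ge3$, mixtures of $\exp(o(n^\alpha))$ Gaussians remove a vanishing fraction of the variance. Their parameters may be chosen with full knowledge of the critic (Theorem 1(i)).

**(2) A matching construction and an exact plateau.** The scale $n^\alpha$ is sharp, with no logarithmic loss. Above it we compute the limiting optimal variance, which does not change again while $\log M=o(n)$ (Theorem 1(ii) and Proposition 2).

**(3) The worst-case cost of closing the gap.** Coming within a small constant relative error of the oracle second moment takes $e^{\Theta(n)}$ components in the worst case. This holds already for quadratic critics and full covariances (Corollary 3).

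Section 2 gives the model and Section 3 states the main results. Sections 4 and 5 present the lower bounds and the constructions, and Section 6 discusses limitations. Related work is in Appendix A and all proofs are in Appendix B.

## 2 Model Setup

We work at a single state with discount factor zero and actions $a\in\mathbb R^n$. The actor is $\pi_\theta=\mathcal N(\theta,I)$, evaluated at $\theta=0$. We write $\varphi$ for its law and its density, so the score is $a$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_q$ is the $L^q(\varphi)$ norm, and $Z$ is a scalar standard normal variable.

**Policy gradient estimator** For a critic $Q$ and a positive behavior density $\mu$, AL-BPO uses $\hat g=(\varphi(a)/\mu(a))\,a\,Q(a)$ with $a\sim\mu$. Its second moment and variance are

$$\mathcal V(\mu)=\int|a|^2Q(a)^2\,\frac{\varphi(a)^2}{\mu(a)}\,\mathrm da,\qquad \sigma^2(\mu)=\mathcal V(\mu)-\big|\mathbb E_\varphi[aQ(a)]\big|^2 .$$

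By Cauchy–Schwarz, $\mathcal V(\mu)\ge\mathcal V(\mu^\star)=(\mathbb E_\varphi|aQ(a)|)^2$.

**Critic model** Fix $p\ge2$. Let $T\in(\mathbb R^n)^{\otimes p}$ have independent standard normal entries, and put

$$H(a)=n^{-p/2}\langle T,a^{\otimes p}\rangle,\qquad Q(a)=f(H(a)).$$

The *link* $f:\mathbb R\to\mathbb R$ does not depend on $n$. We assume that it has polynomial growth and finitely many discontinuities, and that $\mathbb Ef(Z)^2>0$. Examples are the identity, a power penalty $-x^q/q$, and a success indicator $\mathbf 1\{x>u\}$. Unless stated otherwise, $o_P$, $O_P$ and convergence in probability refer to $T$.

**Behavior families** Let $\mathcal G_1(M)$ be the set of mixtures of at most $M$ nondegenerate Gaussians with diagonal covariances. Let $\mathcal G_2(M)$ be the same set with arbitrary positive definite covariances. All parameters may depend on $T$. The coverage mixture $(1-\varepsilon)\mu+\varepsilon\varphi$ of AL-BPO costs one extra component. In particular, the scalar-variance family of Huang et al. [2026] lies in $\mathcal G_1(2)$.

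## 3 Variance Reduction via Gaussian Mixtures

For a finite measure $\lambda$ on $\mathbb R$, let $L_\lambda(x)=\int e^{tx-t^2/2}\lambda(\mathrm dt)$. When $\lambda$ is a probability measure, this is the likelihood ratio of $Z+t$, with independent $t\sim\lambda$, against $Z$. Define

$$v_0=\mathbb Ef(Z)^2,\qquad v_1=\inf_{\lambda\text{ probability}}\mathbb E\,\frac{f(Z)^2}{L_\lambda(Z)},\qquad v_2=\big(\mathbb E|f(Z)|\big)^2 .$$

Then $v_0\ge v_1\ge v_2>0$.

**Theorem 1 (Two thresholds).** *Fix $p\ge2$, $r\in\{1,2\}$ and a link $f$, and let*

$$\alpha=\frac{p-r}{p-r+1}.$$

*Let $M=M_n$ be deterministic and put $R_n=\inf_{\mu\in\mathcal G_r(M)}\sigma^2(\mu)/\sigma^2(\varphi)$. As $n\to\infty$, the oracle ratio $\sigma^2(\mu^\star)/\sigma^2(\varphi)$ tends to $v_2/v_0$ in probability. Moreover, in probability:*

*(i) if $p>r$ and $\log M=o(n^\alpha)$, then $R_n\to1$;*

*(ii) if $\log M/n^\alpha\to\infty$ and $\log M=o(n)$, then $R_n\to v_1/v_0$;*

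*(iii) if $\log M/n\to\infty$, then $R_n\to v_2/v_0$.*

*For $r=1$, the same limits hold if all components are required to be isotropic.*

Diagonal covariances therefore have the same thresholds as isotropic ones, and full covariances are worth exactly one degree of the polynomial. For $p=4$, the first threshold for $\log M$ is $n^{3/4}$ with diagonal covariances and $n^{2/3}$ with full ones. All three levels are distinct for the simplest link.

**Proposition 2 (The plateau for the identity link).** *If $f(x)=x$, then $v_0=1$, $v_2=2/\pi$, and*

$$v_1=\min_{t>0}\;e^{t^2/2}\,\mathbb E\,\frac{Z^2}{\cosh(tZ)}\in\Big(\frac2\pi,\,1\Big).$$

Numerical integration gives $v_1\approx0.721$, attained near $t=1.08$. No proof relies on these decimals.

**Corollary 3 (Size of the expressiveness gap).**

*(a) Let $f(x)=-x^q/q$ with $q\ge2$ even. Under the conditions of Theorem 1(i), the best mixture divides the on-policy variance by $1+o_P(1)$. The oracle divides it by a factor tending to $(2q-1)!!/((q-1)!!)^2\ge2^{q/2}$.*

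*(b) Fix $p\ge2$, $r\in\{1,2\}$ and $0<\delta<\frac\pi2v_1-1\approx0.13$, with $v_1$ from Proposition 2. Let $M^\star(n)$ be the least $M$ such that every polynomial critic of degree at most $p$ on $\mathbb R^n$ admits $\mu\in\mathcal G_r(M)$ with $\mathcal V(\mu)\le(1+\delta)\mathcal V(\mu^\star)$. Then $\log M^\star(n)=\Theta(n)$.*

For $q=2,4,6$, the oracle factors in (a) are $3$, $35/3$ and $46.2$. Huang et al. [2026] observe in one dimension that the advantage of a learned Gaussian grows with the reward power. In our model the oracle advantage still grows, but small mixtures obtain asymptotically none of it.

## 4 Lower Bounds for Small Mixtures

Call a possibly degenerate Gaussian $\mathcal N(m,\Sigma)$ *$K$-tame* if

$$|m|^2\le K,\qquad 0\preceq\Sigma\preceq2I,\qquad|\Sigma-I|^2\le K .$$

When $r=1$ we also require $\Sigma$ to be diagonal. The first lemma shows that only $O(\log M+\log n)$-tame pieces of a mixture matter.

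**Lemma 4 (Localization).** *There is an absolute constant $C_0\ge1$ with the following property. For every $K\ge1$ and $\nu\in\mathcal G_r(1)$, there is a set $G$ with $\varphi(G^c)\le e^{-K}$ such that either $\nu(G)\le e^{-K}$, or the restriction of $\nu$ to $G$ is a mixture of $C_0K$-tame Gaussians. This mixture may be continuous and has total mass at most one.*

The second lemma shows that, for $K=o(n)$, a tame Gaussian can only translate the distribution of $H$.

**Lemma 5 (Rigidity).** *There is $\Gamma=\Gamma_n(T)=O_P(1)$ such that, simultaneously for all $1\le K\le n$ and all $K$-tame $\nu=\mathcal N(m,\Sigma)$, some number $t_\nu$ satisfies*

$$\Big(\mathbb E_{g\sim\varphi}\big[H(m+\Sigma^{1/2}g)-H(g)-t_\nu\big]^2\Big)^{1/2}\le\Gamma\sqrt{\frac Kn},\qquad|t_\nu|\le\Gamma\Big(\frac K{n^\alpha}\Big)^{(p-r+1)/2}.$$

**Proposition 6 (Lower bounds).** *If $\log M=o(n)$, then $\inf_{\mu\in\mathcal G_r(M)}\mathcal V(\mu)/n\ge v_1-o_P(1)$. If $p>r$ and $\log M=o(n^\alpha)$, the same holds with $v_0$ in place of $v_1$.*

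**Why are there two thresholds?** Below $n^\alpha$, the available translations vanish. Above $n^\alpha$, they need not vanish, but the law of $H$ under each relevant component keeps its unit width. Narrowing it requires changing the covariance in a constant fraction of all directions.

## 5 Constructions with Large Mixtures

To attain $v_1$, it suffices to reproduce each exponential tilt of $H$.

**Proposition 7 (Exponential tilts).** *Fix $t\in\mathbb R$ and let $M$ be as in Theorem 1(ii). There are $\mu\in\mathcal G_r(M)$, isotropic if $r=1$, with*

$$\mathbb E_\varphi\min\big\{1,\,|\mu/\varphi-e^{tH-t^2/2}|\big\}=o_P(1).$$

The construction splits the action as $a=\rho y+\sqrt{1-\rho^2}\,w$ with small $\rho$. It then treats $T$ as a noisy observation of a multiple of $y^{\otimes(p-r)}\otimes w^{\otimes r}$. Given $y$ and $T$, the posterior of $a$ is Gaussian for $r=1$ and nearly Gaussian for $r=2$. Averaging over $y$ gives the desired tilt. The information in one component is of order at most $\rho^2n+\rho^{-2(p-r)}$, and balancing the two terms gives $n^\alpha$.

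The last level is reached by smoothing, which applies to any critic.

**Proposition 8 (Smoothing).** *Let $X\ge0$ satisfy $\|X\|_1=1$ and $\|X\|_4<\infty$. Let $\rho,\varepsilon\in(0,1)$ and $M\ge2$, and let $(y,a)$ be standard Gaussian vectors with cross-covariance $\rho I$. Some mixture $\mu$ of $M+1$ isotropic Gaussians satisfies*

$$\int\frac{X^2\varphi^2}{\mu}\le\frac1{1-\varepsilon}+\frac{\|X\|_4^2}{\varepsilon^2}\left(\mathbb E|X(y)-X(a)|+\frac{Cn\big(\|X\|_2-\log(1-\rho^2)\big)}{\log M}\right)^{1/2},$$

*where $C$ is an absolute constant.*

## 6 Limitations and open questions

The results concern the variance at a fixed actor, not the length of a training run. They are asymptotic in $n$, and Theorem 1 does not describe the windows $\log M\asymp n^\alpha$ and $\log M\asymp n$. Structured critics, such as those depending on a few linear features, can be much easier. We do not know whether some other polynomial of degree $p$ delays the first gain beyond $n^\alpha$.

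The lower bounds are specific to finite Gaussian mixtures. For bounded $f$, rejection sampling draws from $\mu^\star$ with $O_P(1)$ expected critic queries. This suggests studying behavior policies that consult the critic while sampling.

## A Related Work

**Behavior policy optimization** Huang et al. [2026] define the expressiveness gap and measure it in one example. Papini et al. [2024] prove a convergence rate for exponential-family policies under the assumption that the optimal proposal is realizable. Beh and Morio [2026] compare the best Gaussian and the best two-component mixture with the unrestricted optimum on examples. We are not aware of earlier matching upper and lower bounds for the variance achievable by a growing number of Gaussians in high dimension.

**Importance sampling in high dimension** Chatterjee and Diaconis [2018] relate the required sample size to the exponential of a Kullback–Leibler divergence. Au and Beck [2003] show that a useful Gaussian proposal cannot have covariance far from the nominal one. Lemma 4 is in the same spirit, with a tolerance that grows with the number of components.

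**Approximation by mixtures** Li and Barron [1999] give approximation rates with target-dependent constants. Ma et al. [2024] study how the number of components needed for Gaussian location mixtures depends on the accuracy. Eldan [2018] and Austin [2019] decompose low-complexity Gibbs measures into nearly product measures, with transport error $o(n)$. That accuracy is too coarse to control importance weights.

**Tools** Lemma 10 is the soft-covering argument of Wyner [1975] and Han and Verdú [1993]. Studying a random model through a planted one follows Achlioptas and Coja-Oghlan [2008], and the second-moment method for spiked tensors appears in Montanari et al. [2015]. The tensor norm bound (2) is standard [Tomioka and Suzuki, 2014]. The coverage mixture is the defensive mixture of Hesterberg [1995].

## B Proofs

Constants $c,C>0$ may depend on fixed quantities such as $p$, $f$ and $t$, but never on $n$. Except in the proofs of Proposition 8 and Corollary 3, we write $X(a)=|a||Q(a)|/\sqrt n$, so that $\mathcal V(\mu)/n=\int X^2\varphi^2/\mu$.

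### B.1 Preliminaries

**Lemma 9.** *Let $F$ have polynomial growth and finitely many discontinuities, and fix $k\ge0$. Then $\mathbb E_\varphi[(|a|/\sqrt n)^kF(H(a))]\to\mathbb EF(Z)$ in probability.*

*Proof.* Let $a,a'\sim\varphi$ be independent of each other and of $T$. Given $a,a'$, the pair $(H(a),H(a'))$ is centered Gaussian, with variances $(|a|^2/n)^p$ and $(|a'|^2/n)^p$ and covariance $(a\cdot a'/n)^p$. Hence

$$\big(|a|/\sqrt n,\;|a'|/\sqrt n,\;H(a),\;H(a')\big)\Rightarrow(1,1,Z,Z'),$$

where $Z'$ is an independent copy of $Z$. Every fixed moment of this vector is bounded uniformly in $n$. So the random variable in the statement has mean tending to $\mathbb EF(Z)$ and second moment tending to $(\mathbb EF(Z))^2$. □

**Lemma 10 (Soft covering).** *Let $\bar\nu=\mathbb E_y\nu_y$ be a mixture of probability densities. Let $y_1,\dots,y_M$ be independent copies of $y$, with $M\ge2$. Then*

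$$\mathbb E\int\Big|\frac1M\sum_j\nu_{y_j}-\bar\nu\Big|\le\frac{4\,\mathbb E_y\mathrm{KL}(\nu_y\|\varphi)+6}{\log M}.$$

*Proof.* Split $\nu_y$ into $\nu_y^-=\nu_y\mathbf 1\{\nu_y\le\sqrt M\varphi\}$ and the remainder $\nu_y^+$. Since $x\log x\ge-1$, we have $\int\nu_y\log_+(\nu_y/\varphi)\le\mathrm{KL}(\nu_y\|\varphi)+1$. Markov's inequality gives

$$\mathbb E_y\int\nu_y^+\le\frac{2\big(\mathbb E_y\mathrm{KL}(\nu_y\|\varphi)+1\big)}{\log M}.$$

The parts $\nu^+$ contribute at most twice this amount. By Cauchy–Schwarz and independence, the parts $\nu^-$ contribute at most

$$\Big(\frac1M\,\mathbb E_y\int\frac{(\nu_y^-)^2}\varphi\Big)^{1/2}\le M^{-1/4}\le\frac2{\log M}.\qquad\square$$

**The coverage mixture.** For $u,u'\ge0$, the reciprocals of $\varepsilon+(1-\varepsilon)u$ and $\varepsilon+(1-\varepsilon)u'$ differ by at most $\varepsilon^{-2}\min\{1,|u-u'|\}$. Let $\mu$ be a density and put $\bar\mu=(1-\varepsilon)\mu+\varepsilon\varphi$. For any functions $X,\ell\ge0$ on $\mathbb R^n$, Cauchy–Schwarz then gives

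$$\int\frac{X^2\varphi^2}{\bar\mu}\le\mathbb E_\varphi\frac{X^2}{\varepsilon+(1-\varepsilon)\ell}+\frac{\|X\|_4^2}{\varepsilon^2}\Big(\mathbb E_\varphi\min\{1,|\mu/\varphi-\ell|\}\Big)^{1/2}.\tag{1}$$

### B.2 Proofs of the Lower Bounds

*Proof of Lemma 4.* If $\int\sqrt{\nu\varphi}\le e^{-K}$, take $G=\{\nu\le\varphi\}$. Then $\nu(G)+\varphi(G^c)=\int\min\{\nu,\varphi\}\le e^{-K}$.

Otherwise write $\nu=\mathcal N(m,\Sigma)$ in an eigenbasis of $\Sigma$, using the standard basis if $r=1$. If the eigenvalues are $s_i$, a Gaussian integral gives

$$K>-\log\int\sqrt{\nu\varphi}=\sum_i\left[\frac{m_i^2}{4(1+s_i)}+\frac12\log\frac{1+s_i}{2\sqrt{s_i}}\right].$$

The logarithmic term vanishes only at $s_i=1$, has positive second derivative there, and diverges at $0$ and $\infty$. It is therefore at least $c\min\{1,(s_i-1)^2\}$ for an absolute constant $c$. Let $P$ project onto the eigenvectors with $s_i>2$, and let $k$ be its rank. Then

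$$k+\sum_{s_i\le2}(s_i-1)^2\le K/c,\qquad\sum_{s_i\le2}m_i^2\le12K .$$

Take $G=\{|Pa|^2\le4K+2k\}$. Since $\mathbb E_\varphi e^{|Pa|^2/4}=2^{k/2}$, Markov's inequality gives $\varphi(G^c)\le e^{-K}$.

Under $\nu$, the law of $a$ given $Pa=x$ is Gaussian with mean $x+(I-P)m$ and covariance $(I-P)\Sigma(I-P)$. By the last display it is $C_0K$-tame whenever $|x|^2\le4K+2k$. Integrating over these $x$ proves the claim. □

*Proof of Lemma 5.*

*Step 1 (tensor norms).* If $Y\in\mathbb R^{N_1}\otimes\dots\otimes\mathbb R^{N_k}$ has independent standard normal entries, then

$$\mathbb E\sup_{|x_1|=\dots=|x_k|=1}|\langle Y,x_1\otimes\dots\otimes x_k\rangle|\le C_k\max_l\sqrt{N_l}.\tag{2}$$

Indeed, the $l$-th sphere has a $1/(2k)$-net of size at most $(1+4k)^{N_l}$. The supremum is at most twice the maximum over the product of these nets, and the Gaussian maximal inequality applies. We use (2) for a number of tensors that depends only on $p$. Below, $\Gamma$ is a large constant times the largest of their normalized norms, so $\Gamma=O_P(1)$.

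*Step 2 (Wick expansion).* Put $A=\Sigma^{1/2}$ and $D=\Sigma-I$. A *pattern* $\tau$ divides the $p$ slots of $T$ into $i$ mean slots, $b$ pairs and $h$ free slots, so that $p=i+2b+h$. It labels $j$ of the pairs with $D$ and the others with $I$. Let $T_\tau$ be the tensor of order $h$ obtained by contracting each mean slot with $m$ and each pair with its label.

For a tensor $S$ of order $h$, let $W_h(S)$ be the projection of $\langle S,g^{\otimes h}\rangle$ onto the $h$-th Wiener chaos. It satisfies $\|W_h(S)\|_2\le\sqrt{h!}\,|S|$. A product of centered Gaussian variables equals the sum, over partial pairings, of the paired covariances times the Wick product of the unpaired variables [Janson, 1997, Chapter 3]. Hence

$$H(m+Ag)=n^{-p/2}\sum_\tau W_h(A^{\otimes h}T_\tau).\tag{3}$$

*Step 3 (size of one term).* Contracting the pairs labeled $I$ leaves a tensor with independent $\mathcal N(0,n^{b-j})$ entries. View it as a multilinear form on $i$ copies of $\mathbb R^n$, $j$ copies of the space containing $D$, and $\mathbb R^{n^h}$. The space containing $D$ has dimension $n^r$: it consists of the diagonal matrices if $r=1$ and of all matrices if $r=2$. Let $N$ be the largest dimension among the factors present. By (2) and tameness,

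$$n^{-p/2}|T_\tau|\le\Gamma\,n^{(b-j-p)/2}K^{(i+j)/2}\sqrt N=\Gamma\Big(\frac Kn\Big)^{(i+j)/2}\Big(\frac N{n^{b+h}}\Big)^{1/2}.\tag{4}$$

Since $\|A\|_{\rm op}\le\sqrt2$, applying $A^{\otimes h}$ costs only a constant factor.

*Step 4 (patterns with $i+j\ge1$).* We have $N\le n^{b+h}$ except in two cases:

- $b=h=0$, where (4) equals $\Gamma\sqrt n\,(K/n)^{p/2}$;
- $r=2$, $b=j=1$ and $h=0$, where (4) equals $\Gamma\sqrt n\,(K/n)^{(p-1)/2}$.

These exceptional terms do not depend on $g$, and we let $t_\nu$ be their sum. The bound on $|t_\nu|$ follows from $K\le n$ and the identity $\sqrt n\,(K/n)^{(p-r+1)/2}=(K/n^\alpha)^{(p-r+1)/2}$. Every other term with $i+j\ge1$ has norm at most $C\Gamma\sqrt{K/n}$.

*Step 5 (patterns with $i=j=0$).* These are the only patterns in the expansion (3) of $H(g)$ itself. If $b\ge1$, then $N=n^h$, and (4) is at most $\Gamma n^{-1/2}\le\Gamma\sqrt{K/n}$ in both expansions.

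The remaining pattern has $h=p$. Each $n\times n^{p-1}$ flattening of $T$ has operator norm at most $\Gamma n^{(p-1)/2}$ by (2). Also $|A-I|\le|D|\le\sqrt K$. Replacing $A$ by $I$ one slot at a time gives

$$n^{-p/2}|A^{\otimes p}T-T|\le C\Gamma\sqrt{K/n}.$$

Summing over the patterns and enlarging $\Gamma$ completes the proof. □

*Proof of Proposition 6.*

*Step 1 (reduction to tame components).* Let $K=\log M+\log n$. Given $\mu\in\mathcal G_r(M)$, let $G$ be the intersection of the sets from Lemma 4 for its components. Then $\varphi(G^c)\le1/n$.

The restriction of $\mu$ to $G$ is at most $\mu'+\mu''$, where $\mu''$ has mass at most $1/n$ and $\mu'$ is a mixture of $C_0K$-tame Gaussians. Adding a multiple of $\varphi$, we may assume that $\mu'$ has mass one. For large $n$ we have $C_0K\le n$, so Lemma 5 applies. Let $\lambda_\mu$ be the law of $t_\nu$ under the mixing measure of $\mu'$.

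*Step 2 (test functions).* Fix a nonnegative, compactly supported Lipschitz function $b$ on $\mathbb R$. Expanding $\int(X\varphi/\mu-b(H)\mathbf 1_G)^2\,\mathrm d\mu\ge0$ gives

$$\frac{\mathcal V(\mu)}n\ge2\,\mathbb E_\varphi[Xb(H)\mathbf 1_G]-\int_Gb(H)^2\,\mathrm d\mu .$$

By Lemma 9 and Cauchy–Schwarz on $G^c$, the first term is $2\,\mathbb E[|f(Z)|b(Z)]+o_P(1)$. Since $b^2$ is Lipschitz and $K=o(n)$, Lemma 5 gives

$$\int_Gb(H)^2\,\mathrm d\mu\le\int\mathbb E_\varphi b(H+t)^2\,\lambda_\mu(\mathrm dt)+o_P(1).$$

By Lemma 9 for indicators of half-lines, the distribution function of $H$ under $\varphi$ converges in probability to that of $Z$ at each point. The convergence is uniform because the limit is continuous. As $b^2$ has bounded variation, $\sup_t|\mathbb E_\varphi b(H+t)^2-\mathbb Eb(Z+t)^2|=o_P(1)$.

All these errors are uniform in $\mu$. Therefore

$$\frac{\mathcal V(\mu)}n\ge\Phi_b(\lambda_\mu)-o_P(1),\qquad\Phi_b(\lambda):=\mathbb E\big[2|f(Z)|b(Z)-b(Z)^2L_\lambda(Z)\big].\tag{5}$$

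*Step 3 (optimizing the test function).* Let $\lambda\ne0$ have mass at most one. Then $L_\lambda$ is positive and continuous. Approximate $\mathbf 1_{[-R,R]}|f|/L_\lambda$ in $L^2$ by admissible functions supported in $[-R-1,R+1]$, and let $R\to\infty$. This gives

$$\sup_b\Phi_b(\lambda)\ge\mathbb E\frac{f(Z)^2}{L_\lambda(Z)}\ge v_1,$$

where the last step holds because adding mass to $\lambda$ increases $L_\lambda$. For $\lambda=0$, the supremum is infinite.

The measures of mass at most one form a vaguely compact set. Each $\Phi_b$ is continuous on this set, because $t\mapsto\mathbb Eb(Z+t)^2$ is continuous and vanishes at infinity. So for each $\delta>0$, finitely many of the open sets $\{\Phi_b>v_1-\delta\}$ cover it. Applying (5) to these finitely many functions $b$ proves the first claim.

*Step 4 (below the first threshold).* If $\alpha>0$ and $\log M=o(n^\alpha)$, then $K=o(n^\alpha)$. By Lemma 5, all the measures $\lambda_\mu$ are supported in one interval around zero of length $o_P(1)$. Hence $\Phi_b(\lambda_\mu)=\Phi_b(\delta_0)+o_P(1)$ uniformly in $\mu$. Step 3 gives $\sup_b\Phi_b(\delta_0)\ge v_0$, which proves the second claim. □

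### B.3 Proofs of the Constructions

*Proof of Proposition 7.* Put $d=p-r$, and first suppose $d\ge1$. Set

$$K=\sqrt{n^\alpha\log M},\qquad\rho^2=K/n,\qquad\kappa=t\rho^{-d}.$$

Then $K/n^\alpha\to\infty$, $K=o(\log M)$ and $\rho\to0$. Since $\alpha=d/(d+1)\ge1/2$,

$$\rho^2\sqrt n\to\infty,\qquad\rho^{-2d}=K(n^\alpha/K)^{d+1}=o(K)=o(n).\tag{6}$$

Let $\mathbf N$ be the law under which $T$ is a standard Gaussian tensor and $a\sim\varphi$ is independent of it. Define an auxiliary law $\mathbf P$ by drawing $y,w\sim\varphi$ and a standard Gaussian tensor $T_0$ independently, and setting

$$a=\rho y+\sqrt{1-\rho^2}\,w,\qquad S=\kappa n^{-p/2}\,y^{\otimes d}\otimes w^{\otimes r},\qquad T=S+T_0 .$$

The density of $(T,a)$ under $\mathbf P$ with respect to $\mathbf N$ is

$$\Lambda(T,a)=\mathbb E_{y,w\mid a}\,e^{\langle T,S\rangle-|S|^2/2}.$$

*Step 1 (the likelihood ratio is the desired tilt).* Let $E=\{|y|^2\le2n,\ |w|^2\le2n\}$. Define $\Lambda_E$ by inserting $\mathbf 1_E$ in the expectation above. Then $\mathbb E_{\mathbf N}|\Lambda-\Lambda_E|=\mathbf P(E^c)\to0$. Put

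$$S_0=tn^{-p/2}a^{\otimes p},\qquad\Lambda_0=\mathbf 1\{|a|^2\le4n\}\,e^{\langle T,S_0\rangle-|S_0|^2/2}.$$

Let primes denote a conditionally independent copy of $(y,w)$ given $a$. The event $E$ implies $|a|^2\le4n$, so integrating over $T$ gives

$$\mathbb E_{\mathbf N}(\Lambda_E-\Lambda_0)^2=\mathbb E\big[\mathbf 1_{E\cap E'}e^{\langle S,S'\rangle}\big]-2\,\mathbb E\big[\mathbf 1_Ee^{\langle S,S_0\rangle}\big]+\mathbb E\big[\mathbf 1\{|a|^2\le4n\}e^{|S_0|^2}\big].\tag{7}$$

The three exponents are

$$t^2\Big(\frac{y\cdot y'}{\rho^2n}\Big)^d\Big(\frac{w\cdot w'}n\Big)^r,\qquad t^2\Big(\frac{y\cdot a}{\rho n}\Big)^d\Big(\frac{w\cdot a}n\Big)^r,\qquad t^2\Big(\frac{|a|^2}n\Big)^p .$$

The pairs $(y,y')$, $(w,w')$, $(y,a)$ and $(w,a)$ have coordinatewise correlations $\rho^2$, $1-\rho^2$, $\rho$ and $\sqrt{1-\rho^2}$. Each inner product divided by $n$ has variance at most $2/n$. By (6), all three exponents tend to $t^2$ in probability.

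We next check uniform integrability. The third integrand in (7) is bounded. For the first put $u=y\cdot y'/n-\rho^2$, and for the second put $u=y\cdot a/n-\rho$. On the respective truncation events, $|u|\le4$ and the exponent is at most $C(1+\rho^{-2d}|u|^d)$. By (6):

- if $d=1$, then $\rho^{-2}|u|\le o(1)(1+nu^2)$;
- if $d\ge2$, then $\rho^{-2d}|u|^d\le4^{d-2}\rho^{-2d}u^2=o(1)\,nu^2$.

Bernstein's inequality gives $\Pr(|u|>x)\le2e^{-cnx^2}$ for $0\le x\le4$. So the integrands in (7) have bounded second moments for large $n$, and each of the three expectations tends to $e^{t^2}$.

Thus (7) tends to zero. Since $\langle T,S_0\rangle=tH(a)$, we obtain

$$\Lambda-e^{tH(a)-t^2/2}\to0\quad\text{in }\mathbf N\text{-probability}.\tag{8}$$

*Step 2 (normalization).* Let $\zeta(T)=\mathbb E_\varphi\Lambda(T,\cdot)$. This is the likelihood ratio between the two laws of $T$. By (8) and Lemma 9, for each $R>0$,

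$$\zeta\ge\mathbb E_\varphi\min\{\Lambda,R\}=\mathbb E\min\{e^{tZ-t^2/2},R\}+o_P(1).$$

Letting $R$ grow shows that $(1-\zeta)_+\to0$ in probability. As $\mathbb E_{\mathbf N}\zeta=1$, it follows that $\mathbb E_{\mathbf N}|\zeta-1|\to0$. The two laws of $T$ therefore have vanishing total variation distance.

Under $\mathbf P$, the density of $a$ given $T$ is $\bar\nu_T=\Lambda\varphi/\zeta$. By (8),

$$\mathbb E_\varphi\min\{1,|\bar\nu_T/\varphi-e^{tH-t^2/2}|\}=o_P(1).\tag{9}$$

Moreover, $\bar\nu_T$ is the average, over $y\sim\mathbf P(\cdot\mid T)$, of the density $\nu_{y,T}$ of $a$ given $(y,T)$.

*Step 3 (the components are nearly Gaussian).* Let $B$ be $\kappa n^{-p/2}$ times the contraction of the first $d$ slots of $T$ with $y$. Let $s=|\kappa|n^{-p/2}|y|^d$. By Bayes' rule, the density $\eta$ of $w$ given $(y,T)$ is proportional to

$$\exp\Big(-\tfrac12|w|^2+\langle B,w^{\otimes r}\rangle-\tfrac12s^2|w|^{2r}\Big).$$

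For $r=1$ this is an isotropic Gaussian, and hence so is $\nu_{y,T}$.

For $r=2$, it is proportional to

$$\exp\Big(-\tfrac12w^\top\Omega w-\tfrac12s^2(|w|^2-n)^2\Big),\qquad\Omega=(1+2s^2n)I-B-B^\top .$$

Under $\mathbf P$, we have $B=s^2ww^\top+sY$ for a standard Gaussian $n\times n$ matrix $Y$. By (6), $ns^2=(\kappa^2/n)(|y|^2/n)^d\to0$ in probability. Together with (2), this shows that the event $\mathcal A=\{\|B\|_{\rm op}\le1/4\}$ has $\mathbf P$-probability tending to one.

The event $\mathcal A$ depends only on $(y,T)$, and on it $\Omega\succeq I/2$. Let $\eta'=\mathcal N(0,\Omega^{-1})$. The Gaussian logarithmic Sobolev inequality [Gross, 1975] states that

$$\mathrm{KL}(\eta\|\eta')\le\tfrac12\|\Omega^{-1}\|_{\rm op}\,\mathbb E_\eta|\nabla\log(\eta/\eta')|^2 .$$

On $\mathcal A$, the right side is at most $4s^4\,\mathbb E_\eta[(|w|^2-n)^2|w|^2]$. Under $\mathbf P$, the vectors $y$ and $w$ are independent and standard. Averaging therefore gives

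$$\mathbb E_{\mathbf P}\big[\mathbf 1_{\mathcal A}\mathrm{KL}(\eta\|\eta')\big]\le4\,\mathbb E[s^4]\;\mathbb E\big[(|w|^2-n)^2|w|^2\big]\le C\kappa^4/n^2\to0 .$$

On $\mathcal A$, let $\nu'_{y,T}$ be the image of $\eta'$ under $w\mapsto\rho y+\sqrt{1-\rho^2}\,w$. Off $\mathcal A$, let $\nu'_{y,T}=\varphi$. For $r=1$, put $\nu'_{y,T}=\nu_{y,T}$. In both cases $\nu'_{y,T}\in\mathcal G_r(1)$, and Pinsker's inequality gives

$$\mathbb E_{\mathbf P}\int|\nu_{y,T}-\nu'_{y,T}|\to0.\tag{10}$$

*Step 4 (keeping $M$ components).* Since $a\sim\varphi$ under $\mathbf P$, the chain rule for mutual information gives

$$\mathbb E_{\mathbf P}\mathrm{KL}(\nu_{y,T}\|\varphi)=I(a;y)+I(a;T\mid y)\le-\frac n2\log(1-\rho^2)+\frac12\mathbb E|S|^2=O(K).$$

Here we bounded $I(a;T\mid y)$ by the mean divergence of $\mathcal N(S,I)$ from $\mathcal N(0,I)$, and used $\mathbb E|S|^2\le C\kappa^2$.

Given $T$, draw $y_1,\dots,y_M$ independently from $\mathbf P(\cdot\mid T)$, and set $\mu=M^{-1}\sum_j\nu'_{y_j,T}$. Lemma 10, (10) and $K=o(\log M)$ give $\mathbb E_{\mathbf P}\int|\mu-\bar\nu_T|\to0$.

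So, with $\mathbf P$-probability tending to one over $T$, some choice of the $y_j$ makes this distance $o(1)$. By Step 2, the same holds for a standard Gaussian $T$. Combining this with (9) proves the proposition for $d\ge1$.

If $d=0$, then $p=r=2$. Take $\rho=0$ and $\kappa=t$, so that $a=w$ and $S=S_0$. Then (8) is immediate, and Steps 2 and 3 apply because $\kappa^2=o(n)$. The vector $y$ plays no role, so a single Gaussian suffices. □

*Proof of Proposition 8.* Let $\nu_y=\mathcal N(\rho y,(1-\rho^2)I)$, and mix over $y$ with density $X\varphi$. The resulting density $\bar\nu$ satisfies $\bar\nu(a)/\varphi(a)=\mathbb E[X(y)\mid a]$, where $(y,a)$ is the pair in the statement. Hence

$$\int|\bar\nu-X\varphi|\le\mathbb E|X(y)-X(a)|.$$

Also $\mathrm{KL}(\nu_y\|\varphi)\le\frac12|y|^2-\frac n2\log(1-\rho^2)$, and $\mathbb E_\varphi[|y|^2X(y)]\le\sqrt3\,n\|X\|_2$.

By Lemma 10 and $\|X\|_2\ge1$, some mixture of $M$ components is within $L^1$ distance $Cn(\|X\|_2-\log(1-\rho^2))/\log M$ of $\bar\nu$. Apply (1) to this mixture with $\ell=X$. The first term of (1) is at most $\|X\|_1/(1-\varepsilon)=1/(1-\varepsilon)$. □

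### B.4 Proofs of Main Results

*Proof of Theorem 1.* Bessel's inequality gives $|\mathbb E_\varphi[aQ]|^2\le\|Q\|_2^2=O_P(1)$. Hence $\sigma^2(\mu)/n=\mathcal V(\mu)/n-o_P(1)$, uniformly in $\mu$. By Lemma 9, $\mathcal V(\varphi)/n\to v_0$ and $\mathcal V(\mu^\star)/n\to v_2$ in probability, and $\|X\|_4=O_P(1)$. This proves the oracle limit and the lower bound in (iii).

Proposition 6 gives the lower bounds in (i) and (ii). Taking $\mu=\varphi$ gives the upper bound in (i).

*Upper bound in (ii).* Fix $\delta>0$ and $\varepsilon\in(0,1)$. By dominated convergence, the map

$$\lambda\mapsto\mathbb E\frac{f(Z)^2}{\varepsilon+(1-\varepsilon)L_\lambda(Z)}$$

is weakly continuous on probability measures. Its infimum is at most $v_1/(1-\varepsilon)$. So some $\lambda$ with finitely many atoms, say $k$, gives it a value at most $v_1/(1-\varepsilon)+\delta$.

Apply Proposition 7 at each atom with $\lfloor(M-1)/k\rfloor$ components, and average the resulting mixtures with the weights of $\lambda$. Then (1) with $\ell=L_\lambda(H)$, together with Lemma 9, gives $\bar\mu\in\mathcal G_r(M)$ with

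$$\mathcal V(\bar\mu)/n\le v_1/(1-\varepsilon)+\delta+o_P(1).$$

Let $\delta,\varepsilon\to0$.

*Upper bound in (iii).* Choose $\rho$ with $-\log(1-\rho^2)=\sqrt{(\log M)/n}$, so that $\rho\to1$. Take the pair $(y,a)$ of Proposition 8 independent of $T$. As in Lemma 9,

$$\big(|y|/\sqrt n,\;|a|/\sqrt n,\;H(y),\;H(a)\big)\Rightarrow(1,1,Z,Z),$$

with bounded moments. Since $f$ is almost surely continuous at $Z$, this gives $\mathbb E_{y,a}|X(y)-X(a)|=o_P(1)$.

Apply Proposition 8 to $X/\|X\|_1$, with $M-1$ in place of $M$. It gives $\mathcal V(\mu)/n\le v_2/(1-\varepsilon)+o_P(1)$, and we let $\varepsilon\to0$.

For $r=1$, every mixture constructed above is isotropic. □

*Proof of Proposition 2.* The values of $v_0$ and $v_2$ are immediate. Let $\ell_t(x)=e^{-t^2/2}\cosh(tx)$, which is $L_\lambda$ for $\lambda=(\delta_t+\delta_{-t})/2$, and let $v(t)=\mathbb E[Z^2/\ell_t(Z)]$.

We have $v(t)=1-t^2+O(t^4)$ near zero and $v(t)\ge ce^{t^2/2}/t^3$ for $t\ge1$. So $v$ has a minimizer $\tau>0$, and $v(\tau)<1$. Cauchy–Schwarz gives $v(\tau)>2/\pi$, strictly because $\ell_\tau$ is not proportional to $|x|$. It remains to show $v_1\ge v(\tau)$.

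Put $B(x)=x^2/\ell_\tau(x)^2$ and

$$h(t)=\mathbb EB(Z+t)=\mathbb E[B(Z)\ell_t(Z)].$$

Then $h$ is even, $h(\tau)=v(\tau)$, and $h'(\tau)=-v'(\tau)=0$. For $t>0$, the derivative $h'(t)$ is a positive multiple of $\int_0^\infty B'(x)e^{-x^2/2}\sinh(tx)\,\mathrm dx$.

The logarithmic derivative of $B$ is $2/x-2\tau\tanh(\tau x)$. So on $(0,\infty)$, the function $B'$ changes sign exactly once, from positive to negative, at some point $x_0$. Let $k_t(x)=\sinh(tx)/\sinh(\tau x)$. Since $h'(\tau)=0$, the integral above equals

$$\int_0^\infty B'(x)\,e^{-x^2/2}\sinh(\tau x)\,\big(k_t(x)-k_t(x_0)\big)\,\mathrm dx .$$

Because $u\coth u$ increases on $(0,\infty)$, the function $k_t$ is decreasing for $t<\tau$ and increasing for $t>\tau$. Thus $h'\ge0$ on $(0,\tau)$ and $h'\le0$ on $(\tau,\infty)$, so $h\le v(\tau)$ everywhere.

For any probability measure $\lambda$, we have $x^2/L_\lambda\ge2x^2/\ell_\tau-BL_\lambda$ pointwise. Taking expectations,

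$$\mathbb E\frac{Z^2}{L_\lambda(Z)}\ge2v(\tau)-\int h\,\mathrm d\lambda\ge v(\tau).\qquad\square$$

*Proof of Corollary 3.* Part (a) follows from Theorem 1(i), since

$$\frac{v_0}{v_2}=\frac{(2q-1)!!}{((q-1)!!)^2}=\prod_{i=1}^{q/2}\frac{q+2i-1}{2i-1}\ge2^{q/2}.$$

For the lower bound in (b), suppose that $\log M^\star(n)=o(n)$ along a subsequence. Apply Proposition 6 and Lemma 9 along it, with a random quadratic $H$ and the identity link. With probability tending to one, every $\mu\in\mathcal G_r(M^\star(n))$ has $\mathcal V(\mu)/\mathcal V(\mu^\star)>1+\delta$. This contradicts the definition of $M^\star(n)$.

For the upper bound, let $Q\neq0$ have degree at most $p$. The map $F(a)=aQ(a)$ is a vector polynomial of degree at most $k=p+1$. Scale it so that $X=|F|$ has $\|X\|_1=1$.

Gaussian hypercontractivity states that $\|P\|_4\le3^{k/2}\|P\|_2$ for scalar polynomials $P$ of degree at most $k$ [Janson, 1997, Chapter 5]. Applying it to each coordinate and using the triangle inequality gives $\|X\|_4\le3^{k/2}\|X\|_2$. Hölder's inequality $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ then gives $\|X\|_2\le3^k$. Finally, the Hermite expansion of $F$ gives

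$$\mathbb E|X(y)-X(a)|\le\big(\mathbb E|F(y)-F(a)|^2\big)^{1/2}\le\sqrt{2k(1-\rho)}\,\|X\|_2 .$$

In Proposition 8, choose $\varepsilon$ small, then $\rho$ close to one, and then $M=\lceil e^{C'n}\rceil$ with $C'$ large. All three constants depend only on $p$ and $\delta$, and they make the bound at most $1+\delta$. □
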